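# Optimal discretization with few distinct coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *optimal discretization*, red and blue points in the plane must be separated by as few axis-parallel lines as possible. Kozma and Tan [IPEC 2026] solved it for $n$ points in time $O(1.9602^n)$. The exhaustive search that they improve on, however, takes only $2^m n^{O(1)}$ time if the points have $m+1$ distinct $y$-coordinates. Their gain is therefore lost once a few percent of the coordinates are repeated. We ask whether $2^m$ can be beaten.

We show that it can whenever the optimum has $k=O(m)$ lines. For $k\le Cm$ and $C\ge1$ we give a deterministic algorithm with running time $2^{(1-\varepsilon)m}n^{O(1)}$, where $\varepsilon=2^{-O(C)}$. It also solves point separation and general rectangle stabbing. Removing the condition on $k$ would give the same improvement for unrestricted Hitting Set. We also prove two conditional results. If the Exponential Time Hypothesis fails, as was recently announced, all three problems are subexponential in the total number of distinct coordinates. If $z$-cliques in $\nu$-vertex graphs can be detected in time $\nu^{o(z)}$, they are subexponential in $m+k$.

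## 1 Introduction

Given red and blue points in the plane, *optimal discretization* asks for a smallest set of horizontal and vertical lines, avoiding the points, such that no cell contains both colors. In *point separation*, no cell may contain two points. Both are special cases of *rectangle stabbing*, where lines are chosen from given axis-parallel candidates so as to meet every rectangle of a given family.

Let $m$ and $N$ be the numbers of horizontal and vertical candidates. For a point set, these count the gaps between consecutive distinct $y$- and $x$-coordinates. Let $k$ be the solution size. Let $n$ be the number of points or, for rectangle stabbing, the total number of rectangles and candidates.

Once the horizontal lines are fixed, the vertical ones can be placed greedily. All three problems can thus be solved in time $2^m n^{O(1)}$. Kozma and Tan [15] gave the first algorithms faster than $2^n$, with running times $O(1.9602^n)$ for discretization and $O(1.8899^n)$ for point separation. These bounds exceed $2^m$ once $n>1.03m$ and $n>1.09m$, respectively. Their analysis charges lines to points, so it gives nothing when points are plentiful. Yet this case is common in the motivating application, where a feature may take few values over a large sample.

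This suggests the following question. *Can exhaustive search be beaten in terms of the number of distinct values of one feature, however many points there are?* Our main result answers it for solutions of linear size.

**Theorem 1.** *Let $C\ge1$ be an integer. Instances of rectangle stabbing, optimal discretization and point separation with optimum at most $Cm$ can be solved deterministically in time $2^{(1-\varepsilon)m}n^{O(1)}$, where $\varepsilon=2^{-O(C)}$. The degree of the polynomial does not depend on $C$.*

The theorem places no restriction on $N$. Its condition holds with $C=2$ if $N\le m$. It holds with $C=1$ if every rectangle meets a horizontal candidate, as happens in discretization when points of equal height have equal color. The constant $\varepsilon$ is extremely small, and the algorithm uses exponential space. To our knowledge, no improvement in the base of $2^m$ was known under this condition.

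Some restriction on the instances appears to be needed.

**Theorem 2.** *Hitting Set on $u$ elements, with sets of arbitrary size, reduces in polynomial time to optimal discretization, and to point separation, with $m\le u+4$.*

Thus a $(2-\varepsilon)^m n^{O(1)}$ algorithm for all instances would solve unrestricted Hitting Set in time $(2-\varepsilon)^u$ times a polynomial. We know of no such algorithm.

Kozma and Tan also ask whether subexponential time is possible. The Exponential Time Hypothesis (ETH) *fails* if, for every $\delta>0$, 3-SAT on $\nu$ variables can be solved in time $O(2^{\delta\nu})$. Refutations of ETH were announced in 2026 by OpenAI and by Anthropic; see the account of Fischer [10]. We have not checked these proofs, and we state the failure of ETH as an assumption.

**Theorem 3.** *If ETH fails, then for every $\delta>0$ all three problems can be solved in time $2^{\delta(m+N)}n^{O(1)}$. The algorithm is randomized if the 3-SAT algorithm is.*

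This follows from a short reduction, and it gives $O(2^{\delta n})$ for $n$ points. Under its assumption, it supersedes Theorem 1 when $N=O(m)$. It does not help when one feature is discrete and the other is continuous, say with $N=m^2$. For that case we place subexponential time between two familiar questions.

**Theorem 4.** *The following statements satisfy (a) ⇒ (b) ⇒ (c).*

* *(a) For every $\beta>0$ and every sufficiently large constant $z$, a $z$-clique in a $\nu$-vertex graph can be detected in time $O(\nu^{\beta z})$.*
* *(b) For every $\delta>0$ there is a constant $a$ such that stabbing rectangles with $k$ lines can be decided in time $O(2^{\delta(m+k)}n^a)$.*
* *(c) For every $\beta>0$ and every sufficiently large constant $c$, binary constraint satisfaction with $c$ constraints and domain size $D$ can be decided in time $O(D^{\beta c})$.*

Statement (c) belongs to the questions studied by Marx [17]. We do not know how to derive (a) or (c) from the failure of ETH.

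**Further related work.** Optimal discretization can be solved in time $2^{O(k^2\log k)}n^{O(1)}$ [16], and in time $9^b n^{O(1)}$ if one color has $b$ points [3]. Bulteau et al. [4] study a matrix version, called consecutive co-clustering. Rectangle stabbing is W[1]-hard in $k$ [7, 12]. It has a polynomial-time 2-approximation [11] and a parameterized 7/4-approximation [5].

**Overview of our approach.** We guess a few vertical lines of a solution, which cut the plane into slabs. We then record which slabs *need* each horizontal line. This is a coarse version of the "uniquely separates" relation of [15]. One of two cases occurs.

* A few slabs together need nearly all horizontal lines. These lines are then close to a minimal hitting set of an interval family that is cheap to guess, and there are at most $3^{m/3}$ such sets.
* The slabs split into two groups, each of which can spare many horizontal lines. The horizontal part of a solution is then a union of two sets of size well below $m/2$, which we find by dynamic programming over small sets.

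Several ingredients have precedents. Splitting the segments of a computation at random comes from branching-program lower bounds [1]. Trimmed subset dynamic programming is due to Björklund et al. [2]; see [8] for a related recent use. A $3^{n/3}$ bound is known for minimal dominating sets of interval graphs [13]. Section 3 uses blockwise counting as in [6], an argument in the spirit of sparsification [14], and the encoding of values by line positions from [7, 12].

## 2 Algorithm for solutions of linear size

Number the horizontal candidates by $[m]=\{1,\dots,m\}$ and the vertical ones by $[N]$, in geometric order, with $m\ge1$. A *rectangle* is a pair $(I,J)$ of possibly empty intervals $I\subseteq[m]$ and $J\subseteq[N]$. Sets $H\subseteq[m]$ and $V\subseteq[N]$ *stab* it if $H\cap I\ne\emptyset$ or $V\cap J\ne\emptyset$. For a point set, each pair to be separated gives the rectangle formed by the gaps between its two points.

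Given a family $\mathcal R$ and budgets $p\le m$ and $q\le N$, a *solution* is a pair $(H,V)$ that stabs all of $\mathcal R$ and has $|H|\le p$ and $|V|\le q$. We show how to find one when $q\le Cm$. Theorem 1 follows by trying the budgets in increasing order of $p+q$.

Write $\operatorname{ent}$ for the binary entropy function. We use the standard bounds
$$\sum_{i\le\alpha m}\binom mi\le 2^{\operatorname{ent}(\alpha)m}\quad(\alpha\le 1/2),\qquad \operatorname{ent}(1/2-\eta)\le1-2\eta^2;$$
see [9] for the first.

**Baseline algorithm.** For $\mathcal A\subseteq\mathcal R$ and $X\subseteq[m]$, the greedy algorithm scans $\mathcal A$ in order of the right endpoint of $J$, breaking ties in a fixed way. If the current rectangle is stabbed neither by $X$ nor by a line already chosen, it chooses that right endpoint. We then call the rectangle a *witness*. The algorithm fails if $X$ misses a rectangle with $J=\emptyset$.

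Its output $G(\mathcal A,X)$ is a smallest set of vertical lines that stabs $\mathcal A$ together with $X$ (see [15, Lemma 3]). On failure we set $|G(\mathcal A,X)|=\infty$. To *test* $X$ means to check whether $(X,G(\mathcal R,X))$ is a solution. The baseline algorithm tests all $2^m$ sets.

**Observation 5.** *If the run for $X$ succeeds and $X'\supseteq X$ misses all of its witnesses, then $G(\mathcal A,X')=G(\mathcal A,X)$.*

*Proof.* Use induction along the scan. Each witness is still unstabbed when it is reached, and every other rectangle is still stabbed. ∎

### 2.1 A faster algorithm

Set
$$r=400C,\qquad t=r^2,\qquad \gamma=2^{-4r}/1600,\qquad \eta=\gamma/4 .$$

A set $A\subseteq[N]$ of fewer than $t$ *anchors* cuts $[N]\setminus A$ into $t$ intervals, called *slabs*, some possibly empty. Let $\mathcal R_i$ consist of the rectangles with nonempty $J$ contained in slab $i$. Rectangles with $J=\emptyset$ are added to $\mathcal R_1$. Every remaining rectangle is stabbed by $A$. For $S\subseteq[t]$, write $\mathcal R_S=\bigcup_{i\in S}\mathcal R_i$ and $\bar S=[t]\setminus S$.

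For the analysis, fix a solution $(H,V)$. Take every $(\lfloor q/t\rfloor+1)$-th line of $V$ as an anchor. There are fewer than $t$ anchors, and each slab contains at most $q/t$ lines of $V$. Put $V_i=G(\mathcal R_i,H)$. Since the greedy algorithm is optimal,
$$|V_i|\le q/t,\qquad |A|+\sum_i|V_i|\le q. \tag{1}$$

Slab $i$ *needs* $h\in H$ if some $(I,J)\in\mathcal R_i$ has $J\cap V_i=\emptyset$ and $I\cap H=\{h\}$. Let $T(h)$ be the set of slabs that need $h$. The lines needed by no slab of $S$ form the set
$$U(S)=\{h\in H: T(h)\cap S=\emptyset\}.$$

**Lemma 6.** *There is a set $S\subseteq[t]$ for which one of the following holds:*

* *(i) $|S|\le4r$ and $|U(S)|\le m/20$;*
* *(ii) $|U(S)|\ge\gamma m$ and $|U(\bar S)|\ge\gamma m$.*

*Proof.* Call $h$ *light* if $|T(h)|\le2r$, and *heavy* otherwise. Draw $2r$ slabs independently and uniformly. A heavy line is needed by none of them with probability at most $(1-2/r)^{2r}\le e^{-4}<1/40$. Hence there is a set $S_0$ of at most $2r$ slabs such that $U(S_0)$ contains at most $m/40$ heavy lines.

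Suppose that no set satisfies (i). Then for every $T\subseteq[t]$ with $|T|\le2r$, the set $U(S_0\cup T)$ contains more than $m/40$ light lines. Taking $T=\emptyset$ shows that there are more than $m/40$ light lines. Taking $T=T(h)$ shows that each light $h$ has more than $m/40$ light partners $h'$ with $T(h)\cap T(h')=\emptyset$. This gives more than $m^2/1600$ ordered pairs.

Now choose $S\subseteq[t]$ uniformly. For each such pair, the events $T(h)\subseteq\bar S$ and $T(h')\subseteq S$ both occur with probability at least $2^{-4r}$. When they do, $(h,h')\in U(S)\times U(\bar S)$. Some $S$ therefore has $|U(S)|\cdot|U(\bar S)|\ge\gamma m^2$. Both factors are at most $m$, so (ii) holds. ∎

Case (i) relies on a counting lemma.

**Lemma 7.** *Given a family of nonempty intervals of $[m]$, one can list at most $3^{m/3}$ sets that include all of its inclusion-minimal hitting sets. This takes $3^{m/3}$ times polynomial time.*

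*Proof.* Let $\varphi(x)$ be the least right endpoint of an interval all of whose elements exceed $x$, or $\infty$ if there is none. Let $x_1<\dots<x_s$ be a minimal hitting set. Put $x_0=a_0=0$ and $a_j=\varphi(x_{j-1})$.

By minimality, some interval contains $x_j$ and no other chosen element. Thus $a_j$ is finite for $j\le s$, and $a_j<x_{j+1}$ for $j<s$. The interval that attains $a_j$ is hit, so $x_j\le a_j$. Consequently,
$$a_{j-1}<x_j\le a_j\quad(1\le j\le s),\qquad a_{s+1}=\infty .$$

We search recursively. Given $x_1,\dots,x_{j-1}$, compute $a_j$. Output the set if $a_j=\infty$, and otherwise branch on all $x_j\in(a_{j-1},a_j]$. A branching into $d$ cases lowers the nonnegative measure $m-a_{j-1}$ by $d$. Since $d\le3^{d/3}$ for every positive integer $d$, the search tree has at most $3^{m/3}$ leaves. Its depth is at most $m$. ∎

**Lemma 8.** *Given $A$ and $S$, one can produce in time $2^{0.96m}n^{O(1)}$ a list that contains $H$ whenever $A$ is the anchor set above and $S$ satisfies (i).*

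*Proof.* By (1), the greedy runs in the slabs of $S$ have at most $4rq/t\le m/100$ witnesses in total. Let $Z$ be the union of their intervals $I$. It is determined by the at most $m/50$ positions where its indicator changes, so we can try all $2^{\operatorname{ent}(1/50)m}$ or fewer possibilities. For the correct $Z$, Observation 5 gives
$$V_i=G(\mathcal R_i,[m]\setminus Z)\qquad(i\in S).$$
We can therefore compute the family
$$\mathcal I=\{I:(I,J)\in\mathcal R_i,\ i\in S,\ J\cap V_i=\emptyset\}.$$

The set $H$ hits $\mathcal I$, so it contains a minimal hitting set $X$. Every line needed by a slab of $S$ lies in $X$. Hence $H\setminus X\subseteq U(S)$, and $|H\setminus X|\le m/20$.

For each $Z$ on which the greedy runs succeed, we output every union of a set listed by Lemma 7 with a set of size at most $m/20$. The time bound follows from
$$\operatorname{ent}(1/50)+\tfrac13\log_23+\operatorname{ent}(1/20)<0.142+0.529+0.287<0.96.\qquad∎$$

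In case (ii) we shrink $H$ separately for the two groups of slabs.

**Lemma 9.** *For every $S$ there is a set $X\subseteq H$ with $|X|\le|H|-|U(S)|/2$ that stabs $\mathcal R_S$ together with $\bigcup_{i\in S}V_i$.*

*Proof.* Number the lines of $H$ in order. Delete either the odd-numbered or the even-numbered members of $U(S)$, whichever are more numerous.

Consider $(I,J)\in\mathcal R_i$ with $i\in S$ and $J\cap V_i=\emptyset$. If $I$ contains exactly one line of $H$, then slab $i$ needs that line, and it was kept. Otherwise $I$ contains two consecutive lines of $H$, and one of them was kept. ∎

**Lemma 10.** *Let $\mathcal F,\mathcal F'$ be nonempty families of subsets of $[m]$ of size at most $b$. A pair $X\in\mathcal F$, $X'\in\mathcal F'$ minimizing $|X\cup X'|$ can be found in time $m^{O(1)}\sum_{i\le b}\binom mi$.*

*Proof.* For $|Y|\le b$, let $f(Y)$ be the least size of a member of $\mathcal F$ containing $Y$, or $\infty$ if there is none. If $Y\in\mathcal F$, then $f(Y)=|Y|$. Otherwise $f(Y)$ is the minimum of $f$ over the one-element extensions of $Y$ of size at most $b$. We can thus tabulate $f$ in order of decreasing size, storing minimizers. Do the same for $f'$ and $\mathcal F'$.

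For $Y\subseteq X\cap X'$ we have $|X\cup X'|\le|X|+|X'|-|Y|$, with equality when $Y=X\cap X'$. The required minimum is therefore $\min_Y\bigl(f(Y)+f'(Y)-|Y|\bigr)$. ∎

**Algorithm 1.** Return a solution as soon as a test succeeds.

1. Test every $X\subseteq[m]$ with $|X|\ge(1/2+\eta)m$.
2. For every set $A$ of fewer than $t$ anchors and every $S\subseteq[t]$:
   * (a) Test every set listed by Lemma 8.
   * (b) For all integers $q_1,q_2\ge0$ with $q_1+q_2=q-|A|$, consider the sets $X$ of size at most $(1/2-\eta)m$. Let $\mathcal F$ contain those with $|G(\mathcal R_S,X)|\le q_1$, and let $\mathcal F'$ contain those with $|G(\mathcal R_{\bar S},X)|\le q_2$. If both families are nonempty, test the union found by Lemma 10.
3. Report that there is no solution.

**Lemma 11.** *Algorithm 1 finds a solution if one exists.*

*Proof.* By Step 1, we may assume $|H|<(1/2+\eta)m$. Consider the iteration with the anchors chosen above and the set $S$ from Lemma 6. In case (i), Step 2(a) tests $H$.

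In case (ii), apply Lemma 9 to $S$ and to $\bar S$. This gives two subsets of $H$, each of size at most $(1/2+\eta-\gamma/2)m=(1/2-\eta)m$. For $q_1=\sum_{i\in S}|V_i|$, they belong to $\mathcal F$ and $\mathcal F'$ respectively, by (1). The union found in Step 2(b) therefore has size at most $|H|\le p$. It can be completed with at most $|A|+q_1+q_2=q$ vertical lines, so its test succeeds. ∎

**Analysis of the running time.** There are at most $(2n)^t$ choices of $(A,S)$. By Lemmas 8 and 10 and the entropy bounds, Algorithm 1 takes time
$$(2n)^t\,2^{(1-2\eta^2)m}\,n^{O(1)}.$$
If $(2n)^t\le2^{\eta^2m}$, this is at most $2^{(1-\eta^2)m}n^{O(1)}$. Otherwise $2^m<2n\cdot2^{(1-\eta^2/t)m}$, and we run the baseline algorithm instead. Theorem 1 follows with $\varepsilon=\eta^2/t=2^{-O(C)}$. ∎

**Lower bound.** With many vertical lines available, a point set can check an arbitrary system of sets.

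*Proof of Theorem 2.* Assume that the sets are nonempty and cover $[u]$. We use the heights $-3,\dots,u+1$, so that $m=u+4$. Element $a$ corresponds to the gap between heights $a$ and $a+1$.

Lay out open intervals from left to right on the $x$-axis, with distinct endpoints and none containing another. Each set $\{a_1,\dots,a_d\}$ contributes one interval, its *wall*, followed by a *chain* $Q_1,\dots,Q_{4d-3}$. Consecutive intervals of a chain overlap, and no other two intervals meet. The interval $Q_{4j-3}$ *represents* $a_j$. All other intervals, including the walls, are *links*.

Give every interval a red point at its left end and a blue point at its right end. For an interval representing $a$, their heights are $a$ and $a+1$. The two points of a link have the same height, and successive links cycle through the heights $-3,-2,-1,0$. Finally, add four points directly above the left point of the first wall, at heights $-2,\dots,1$, so that colors alternate in this column.

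Let $\kappa$ be the minimum size of a hitting set. Let $b=4+\sum(2d-1)$, where the sum runs over the sets and $d$ is the set size. We claim that both geometric problems have optimum $b+\kappa$.

*Every red–blue separation has at least $b+\kappa$ lines.* The column forces four horizontal lines below height 1. Each wall forces one vertical line. Each chain forces $2d-2$ vertical lines, since its even-numbered intervals are disjoint links. Let $X$ be the set of elements whose gaps contain a line. If $X$ misses a set, then all $2d-1$ odd-numbered intervals of its chain need vertical lines, and these intervals are disjoint. The total is thus at least $b+|X|$ plus the number of missed sets, which is at least $b+\kappa$.

*All points can be separated with $b+\kappa$ lines.* Take a minimum hitting set $X$. Use the four forced horizontal lines, the gaps of $X$, and one line in each wall. In each chain, omit one interval representing an element of $X$. An even number of intervals remains on either side of it. Pair them consecutively and cut each overlap, using $2d-2$ lines.

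The two points of each interval are now separated, and every link is cut. The forced horizontal lines separate the four link heights from each other and from all heights $y\ge1$. Between two links of equal height lies an entire link, namely the second link after the earlier one. An entire link also lies between any two representing intervals. The first wall separates the column from everything to its right. Hence all points are separated. ∎

## 3 Conditional subexponential algorithms

*Proof of Theorem 3.* Fix an integer $w$. Cut $[m]$ and $[N]$ into blocks of $w$ consecutive candidates, allowing the last block of each to be shorter. Guess the number of solution lines in every block, subject to the budgets. There are at most $(w+1)^{(m+N)/w+2}$ guesses.

For each guess, write a formula with one variable per candidate. Clauses of width at most $w$ enforce the guessed counts. A rectangle needs no clause if $I$ or $J$ contains a whole block with positive count. Any other rectangle can be stabbed only within the at most four blocks that it covers partially. This gives one clause of width at most $4w$.

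Choose $w$ with $\log_2(w+1)/w\le\delta/2$. Impagliazzo, Paturi and Zane [14] showed that if ETH fails, then for every fixed $d$ and $\delta'>0$, $d$-SAT on $\nu$ variables can be solved in time $O(2^{\delta'\nu})$. Apply this with $d=4w$ and $\delta'=\delta/2$. ∎

### 3.1 Reduction to clique detection

For large $N$ we cannot afford one variable per vertical candidate. Instead we build a short list of possibilities for each slab. Put $k=p+q$ and $s=m+k$. We use the anchors and the sets $V_i$ of §2.1, now for an arbitrary constant $t$. The inequalities (1) remain valid.

**Lemma 12.** *Let $w,K,t$ be positive integer constants, and let $\Lambda=9wK$. Given the anchors, one can generate $O(2^{m/w}\Lambda^{s/K})$ tuples of lists $(\mathcal L_1,\dots,\mathcal L_t)$, each in time $\Lambda^{s/t}n^{O(1)}$. Every list has size at most $\Lambda^{s/t}$, and some tuple has $V_i\in\mathcal L_i$ for all $i$.*

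*Proof.* Cut $[m]$ into blocks of length $w$ as above, and guess which blocks contain a line of $H$. Call these *occupied*. An interval $I$ containing a whole occupied block is known to be hit. For any other $I$, call its intersection with the occupied blocks its *trace*. A trace is a run of fewer than $2w$ consecutive candidates from occupied blocks, so there are at most $2ws$ traces. Moreover, $H$ hits $I$ exactly when it hits the trace.

Let $\mathcal D$ be a set of traces known to be hit. We can simulate $G(\mathcal R_i,H)$ by asking whether $H$ hits the current rectangle. No question is asked if the rectangle is stabbed by a chosen vertical line, contains an occupied block, or has its trace in $\mathcal D$. Each "yes" adds a new trace to $\mathcal D$. Each "no" produces a line of $V_i$, so there are at most $s/t$ of them.

Call a slab *expensive* for $\mathcal D$ if its simulation receives more than $2wKs/t$ answers "yes". Start with $\mathcal D=\emptyset$. While an expensive slab exists, simulate it and keep the enlarged $\mathcal D$. This takes at most $t/K$ rounds, with at most $2ws$ answers "yes" and $s/K$ answers "no" in total.

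We guess the sequence of slabs, for which there are constantly many choices. We also guess the concatenated answers, padded with "yes" to length $3ws$. Since $\sum_{j\le x}\binom Lj\le(eL/x)^x$ for $0<x\le L$, there are at most $\Lambda^{s/K}$ such strings. These guesses determine the final $\mathcal D$.

No slab is expensive for this $\mathcal D$. Each $V_i$ is therefore determined, independently of the other slabs, by at most $3wKs/t$ answers, of which at most $s/t$ are "no". After padding, there are at most $\Lambda^{s/t}$ such strings. Their outputs form $\mathcal L_i$. ∎

*Proof of Theorem 4, (a) ⇒ (b).* Guess the anchors and a tuple from Lemma 12. Cut $[m]$ into intervals $P_1,\dots,P_t$ of length at most $\lceil m/t\rceil$. Guess the sizes $|V_i|$ and $|H\cap P_j|$, subject to the budgets. Also guess the set $H_0$ consisting of the lowest and highest line of $H$ in each $P_j$ that meets $H$.

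If $H$ hits $I$ but $H_0$ does not, then $I$ lies within one $P_j$. Assign each rectangle of $\mathcal R_i$ missed by $H_0$ to a pair $(i,j)$ with $I\subseteq P_j$. If there is no such $j$, assign it to $(i,1)$; in that case $V_i$ stabs it.

Build a graph with $2t$ groups of vertices:

* for each $i$, the members of $\mathcal L_i$ of the guessed size;
* for each $j$, the subsets of $P_j$ of the guessed size that contain $H_0\cap P_j$.

Join all vertices in different groups, except a vertical choice for $i$ and a horizontal choice for $j$ that leave some rectangle assigned to $(i,j)$ unstabbed. Every $2t$-clique gives a solution together with the anchors. For correct guesses, a $2t$-clique exists.

The graph has $O(\Lambda^{s/t})$ vertices. For a given $\beta$, take $t\ge1/\beta$ large enough for (a) to apply with $z=2t$. The total time is then
$$2^{m/w}\,\Lambda^{s/K}\,\Lambda^{2\beta s}\,n^{O(t)}.$$
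Choosing $w$, then $K$, then $\beta$ makes each of the first three factors at most $2^{\delta s/3}$. ∎

### 3.2 Reduction from constraint satisfaction

*Proof of Theorem 4, (b) ⇒ (c).* Encode each variable that occurs in a constraint by $\lceil\log_2D\rceil$ bits. Each of the $c$ constraints becomes a truth table on $\ell=2\lceil\log_2D\rceil$ bits, which rejects invalid codes. Let the bits be $b_1,\dots,b_m$, and let $b_i$ have $d_i$ occurrences in constraints. Put $\sigma=\sum_i d_i=c\ell$, $K=2^\ell$ and $M=K(c+\sigma)$.

Consider a program with one register $x$, initially $Kc$. For each constraint, on bits $b_{i_1},\dots,b_{i_\ell}$, it does the following.

1. For $j=1,\dots,\ell$, add $2^{j-1}b_{i_j}$.
2. Subtract 1 if $x\bmod K$ encodes an assignment that the constraint rejects.
3. For $j=1,\dots,\ell$, add $(K-2^{j-1})b_{i_j}$.

After all constraints, it adds $Kd_i(1-b_i)$ for each $i$.

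The additions total $K\sigma$, and the register stays in $\{0,\dots,M\}$. Until the first subtraction, $x$ is a multiple of $K$ between constraints, so Step 2 sees the true assignment. Hence the final value is $M$ exactly when all constraints hold. For fixed bits, every instruction is a nondecreasing map of $x$, including Step 2. We truncate all these maps to the range $\{0,\dots,M\}$.

Let horizontal line $i$ stand for $b_i=1$. Arrange the vertical candidates in consecutive *layers*, each a copy of $\{0,\dots,M\}$, and write $x_L$ for position $x$ of layer $L$. For a layer $L$, a later layer $L'$ and a nondecreasing map $g$, let $[L,L',g,I]$ denote the rectangles
$$\bigl(I,\ (x_L,\,g(x)_{L'}]\bigr),\qquad 0\le x\le M.$$
Each instruction leads from the current layer $L$ to a new layer $L'$.

* For "add $wb_i$", use $[L,L',x\mapsto x+w,\emptyset]$ and $[L,L',\mathrm{id},\{i\}]$.
* For the map $g$ of Step 2, use $[L,L',g,\emptyset]$.
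* For "add $w(1-b_i)$", insert a layer $L''$ between $L$ and $L'$. Use $[L,L'',\mathrm{id},\{i\}]$, $[L'',L',x\mapsto x+w,\{i\}]$ and $[L,L',\mathrm{id},\emptyset]$.

Two further rectangles with $I=\emptyset$ force position $Kc$ of the first layer and position $M$ of the last.

After choosing $x_L$, the greedy algorithm takes the least right endpoint among the rectangles missed by $H$ that lie wholly to the right of $x_L$. Within each family leaving $L$, monotonicity makes the rectangle for $x$ itself end first. The greedy algorithm therefore executes the program.

An instruction of either of the first two kinds costs one line. One of the third kind costs one line if $b_i=1$. If $b_i=0$ it costs two, and the line in $L''$ stabs all of $[L,L',\mathrm{id},\emptyset]$. One extra line is needed at the end exactly when the final value is less than $M$.

Since $|H|=\sum_i b_i$, the total number of lines is
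$$k=1+2\sigma+c+2m$$
for a satisfying assignment, and $k+1$ otherwise.

We have $m+k\le7\sigma$ and $n=O(\sigma^2K)$. For fixed $c$, statement (b) thus decides the instance in time $O(D^{14\delta c+3a})$. Taking $\delta=\beta/28$ and $c\ge6a/\beta$ proves (c). ∎

## 4 Conclusions

Exhaustive search over the thresholds of one feature can be beaten whenever the solution has linear size, regardless of the number of points. Our saving decays exponentially in $k/m$, and the loss comes from the random split in Lemma 6. Can it be made to decay only polynomially? Can the algorithm be made to run in polynomial space?

The reduction of §3.2 uses general rectangles, and we do not know how to realize it with points. It remains open whether the failure of ETH alone makes optimal discretization or point separation subexponential in $m+k$.

## References

1. P. Beame, T. S. Jayram, M. Saks. Time–space tradeoffs for branching programs. *J. Comput. Syst. Sci.*, 2001.
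2. A. Björklund, T. Husfeldt, P. Kaski, M. Koivisto. Trimmed Moebius inversion and graphs of bounded degree. *Theory Comput. Syst.*, 2010.
3. É. Bonnet, P. Giannopoulos, M. Lampis. On the parameterized complexity of red-blue points separation. *J. Comput. Geom.*, 2019.
4. L. Bulteau, V. Froese, S. Hartung, R. Niedermeier. Co-clustering under the maximum norm. arXiv:1512.05693.
5. H. Chu, Ajaykrishnan E S, D. Lokshtanov, A. Mundhra, T. Schibler, X. Xu, J. Xue. Parameterized approximation of rectangle stabbing. arXiv:2604.04282.
6. M. Cygan et al. On problems as hard as CNF-SAT. *ACM Trans. Algorithms*, 2016.
7. M. Dom, M. Fellows, F. Rosamond, S. Sikdar. The parameterized complexity of stabbing rectangles. *Algorithmica*, 2012.
8. A. Dürr, E. Kipouridis, M. Lampis, K. Węgrzycki. Faster algorithms for $k$-Orthogonal Vectors in low dimension. arXiv:2507.11098.
9. F. Fomin, D. Kratsch. *Exact Exponential Algorithms*. Springer, 2010.
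10. N. Fischer. The Hyperclique Hypothesis is false. arXiv:2611.03880.
11. D. Gaur, T. Ibaraki, R. Krishnamurti. Constant ratio approximation algorithms for the rectangle stabbing problem and the rectilinear partitioning problem. *J. Algorithms*, 2002.
12. P. Giannopoulos, C. Knauer, G. Rote, D. Werner. Fixed-parameter tractability and lower bounds for stabbing problems. *Comput. Geom.*, 2013.
13. P. Golovach, P. Heggernes, M. Kanté, D. Kratsch, Y. Villanger. Minimal dominating sets in interval graphs and trees. *Discrete Appl. Math.*, 2017.
14. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.
15. L. Kozma, J. Tan. Exact algorithms for optimal discretization. IPEC 2026; arXiv:2608.25197.
16. S. Kratsch, T. Masařík, I. Muzi, M. Pilipczuk, M. Sorge. Optimal discretization is fixed-parameter tractable. SODA 2021.
17. D. Marx. Can you beat treewidth? *Theory of Computing*, 2010.
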